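# Minimax-Optimal Reinforcement Learning in MDPs with Rewards Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of reinforcement learning, whether a reward is recorded depends on its value. Wei, Qu and Miao (2026) showed that the next state can serve as a shadow variable for such missing-not-at-random (MNAR) rewards, through a bridge function. We determine the cost of learning in this model. Consider episodic Markov decision processes with $S$ states, $A$ actions and horizon $T$, monotone missingness propensities bounded away from zero, and bridge functions bounded by $B$. For a large number $n$ of episodes, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{T^3SAn}+BT\sqrt{S^{3/2}An}\Big).$$
The second term is the price of MNAR rewards. More generally, we find the minimax regret at every strength of the shadow variable, from a bounded bridge down to no identification. The result covers mechanisms of bounded variation and bounded violations of the exclusion restriction. One polynomial-time algorithm attains these rates without knowing the strength of the shadow variable and without completeness or conditioning assumptions. It rests on a confidence interval computed from pairs of independent stochastic gradient runs. The same construction gives the minimax rate of off-policy evaluation for missingness-aware policies, which is linear in the horizon.

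## 1. Introduction

Reinforcement learning (RL) in finite Markov decision processes (MDPs) is well understood when every reward is observed. With $S$ states, $A$ actions, horizon $T$ and $n$ episodes, the minimax regret is $\widetilde\Theta(\sqrt{T^3SAn})$ (Azar et al., 2017; Domingues et al., 2021). The number of episodes needed is linear in $S$, although each transition table has $S^2$ entries.

In practice, the chance that a reward is recorded often depends on the reward. A patient who feels unwell skips a questionnaire, and an indifferent customer leaves no rating. Such rewards are missing not at random (MNAR). The average of the recorded rewards is then biased at every sample size, and a learner who relies on it can suffer linear regret.

Wei, Qu and Miao (2026) observed that an MDP supplies its own remedy. The next state is always recorded, and it is a shadow variable for the reward. They identify policy values through a bridge function and bound the error of off-policy evaluation (OPE), assuming completeness and a finite measure of ill-posedness. For bandits, Mahrooghi et al. (2024) bound the regret under completeness and a known condition number. Neither paper has a matching lower bound for MNAR rewards, so it is not known which costs are inherent. Moreover, both guarantees presuppose an informative shadow variable. A learner has no such assurance, because the information in the next state varies with the state and action and may be absent.

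In this paper, we determine the minimax regret of the finite-state model, up to logarithmic factors and for a fixed positivity constant. It is
$$
\sqrt{T^3SAn}\;+\;Tn\,\omega\!\left(\sqrt{\frac{S^{3/2}L^{1/2}A}{n}}+\Lambda\right). \tag{1}
$$
Here $L$ bounds the variation of the missingness mechanism, with $L=1$ for monotone mechanisms. The constant $\Lambda$ bounds the violation of the exclusion restriction. The concave function $\omega$ measures the weakness of the shadow variable, and it equals $\min\{B\epsilon,1\}$ for bridges bounded by $B$. Formula (1) holds for every such $\omega$, and one algorithm attains it without knowing $\omega$. The term $\Lambda$ provides a sensitivity analysis of the kind that Wei et al. (2026) propose as future work.

A confidence set for the joint law of reward and next state would put $S^2$ in place of $S^{3/2}$. We avoid estimating this law, and we do not need an accurate estimate of the bridge either. We run one pass of stochastic gradient descent–ascent on the bridge equation and impute rewards along the way. The iterates may consist mostly of noise, but only the Frobenius norm of their covariance enters the error. Inner products between two independent runs then give a valid error bar, whether or not the reward is identified. For the lower bound, we hide the sign of a mean reward at the end of a chain of weak correlations between states and rewards.

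## 2. Preliminaries

We use the model of Wei et al. (2026), with finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$. An episode starts from $S_1\sim\rho_1$ and has $T$ stages. Call $x=(t,s,a)$ a *cell*. Taking action $a$ in state $s$ at stage $t$ draws $(S',R,O)$ from a law $P_x$, independently of the past. Here $S'$ is the next state, $R\in[-1,1]$ is the reward, and $O\in\{0,1\}$ indicates that the reward is observed.

The learner sees only the *record* $(S',O,OR)$. Let $p_x$ be the law of $S'$, and write
$$\bar r_x=\mathbb E_x R,\qquad e_x(r,s')=P_x(O=1\mid R=r,S'=s').$$
The following assumptions are imposed on every cell. The constants $\Gamma\ge1$ and $\Lambda\ge0$ and the integer $L\ge1$ are known.

**Assumption 2.1 (Positivity).** $e_x\ge1/\Gamma$.

**Assumption 2.2 (Approximate exclusion restriction).** There is a function $w_x:[-1,1]\to[1,\Gamma]$ with $|1/e_x(r,s')-w_x(r)|\le\Lambda$.

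For $\Lambda=0$ this is the usual restriction $O\perp S'\mid R$. A positive $\Lambda$ allows unobserved factors to affect both the missingness and the next state.

**Assumption 2.3 (Bounded variation).** The total variation of $w_x$ is at most $\Gamma L$.

A monotone mechanism, such as a logistic one, has $L=1$. If the reward takes at most $L$ values, the assumption imposes nothing further. The mechanism may differ across cells, and we assume no smoothness of the law of $(S',R)$.

A policy may depend on the whole observed history, including the missingness indicators. Its value $V(\pi)=\mathbb E^\pi\sum_{t\le T}R_t$ counts both observed and missing rewards. The optimal value $V^*$ is attained by a Markov policy. The regret over $n$ episodes is
$$\mathrm{Reg}_n=nV^*-\mathbb E\sum_{k\le n}\sum_{t\le T}R_{t,k}.$$
The letters $c,C$ denote positive universal constants that may change from line to line. For a distribution $p$, we write $pf$ and $\mathrm{Var}_p(f)$ for the mean and variance of $f$.

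## 3. Identification

For $b:\mathcal S\to\mathbb R$, define
$$\mathcal T_xb(r)=\mathbb E_x[b(S')\mid R=r,O=1],\qquad \Delta_x(b)=\big(\mathbb E_x[O\,(R-\mathcal T_xb(R))^2]\big)^{1/2}.$$
A *bridge* in the sense of Wei et al. (2026) is a function with $\Delta_x(b)=0$. We do not assume that one exists.

**Definition 3.1 (Identification profile).** The profile of cell $x$ is the K-functional
$$\omega_x(\epsilon)=\inf_b\{\Delta_x(b)+\epsilon\|b\|_\infty\},\qquad\epsilon\ge0.$$
An *envelope* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. The class $\mathfrak M(\omega)$ consists of the MDPs that satisfy Assumptions 2.1–2.3 and have $\omega_x\le\omega$ in every cell.

An envelope is subadditive. It satisfies $\omega(\epsilon)\ge\min\{\epsilon,1\}$ and $\omega(\lambda\epsilon)\le\lambda\omega(\epsilon)$ for $\lambda\ge1$.

**Example 3.2.** If every cell has a bridge bounded by $B\ge1$, one may take $\omega(\epsilon)=\min\{B\epsilon,1\}$. The envelopes $\min\{\epsilon^\alpha,1\}$ with $0<\alpha<1$ allow arbitrarily large bridges. The envelope $\omega\equiv1$ imposes no restriction.

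The next result relates the profile to identification. Part (ii) is a finite-state version of Theorem 1 of Li, Miao and Tchetgen Tchetgen (2023).

**Proposition 3.3 (Mean reward identification).**

(i) For every $b$,
$$\big|\mathbb E_x[OR+(1-O)b(S')]-\bar r_x\big|\le\Gamma\Delta_x(b)+\Lambda(1+\|b\|_\infty).$$

(ii) Let $\Lambda=0$. Suppose that $w_x$ takes values in a compact subset of $(1,\Gamma)$ and has variation less than $\Gamma L$. Then the following are equivalent: the law of a record determines $\bar r_x$; $\omega_x(0)=0$; a bridge exists.

See Appendix B for the proof.

## 4. Estimation

We first estimate the mean reward of one cell from $N$ records. For an integer confidence parameter $\ell\ge1$, put
$$
\epsilon_N=(SL)^{1/4}\sqrt{\frac{\ell}{N}}+\frac{SL\,\ell}{N}+\Lambda. \tag{2}
$$
As in Dikkala et al. (2020) and Wei et al. (2026), we view the bridge equation as a game between $b$ and a critic $g$, with payoff $\mathbb E[O(R-b(S'))g(R)]$. We use the imputed reward $OR+(1-O)b(S')$ of Wei et al. (2026). Instead of solving the empirical game, we use each record for a single gradient step. The universal constants $C_0,C_1$ below are fixed in Appendix C.

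To break ties, attach an independent uniform variable to each reward and order the pairs lexicographically. Intervals of rewards refer to this order.

**Algorithm 1 (Twin-run reward interval).**

Set $\epsilon=C_0\epsilon_N$. If $\epsilon\ge1$, return $\hat r=0$ and $\hat c=1$. Otherwise proceed as follows.

1. **Splitting.** Use $N_0=\lceil N/2\rceil$ records as a pilot sample. From the rest, form $2\ell$ pairs of disjoint blocks, each block of length $m=\lfloor N/(8\ell)\rfloor$.

2. **State features.** Let $\tilde p(s')$ be the pilot frequency of $s'$ plus $1/S$. Let $\phi(s')\in\mathbb R^S$ be the coordinate vector of $s'$ divided by $\sqrt{\tilde p(s')}$.

3. **Reward features.** Let $D\ge0$ be the largest integer with $G:=L2^D\le N/(4\ell)$. Cut the reward range into $G$ consecutive, possibly empty, intervals, each containing at most $\lceil N_0/G\rceil$ observed pilot rewards. For $0\le d\le D$, merge consecutive groups of $2^{D-d}$ intervals to obtain a partition $\mathcal I_d$. Set
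$$\psi(r)=\big(\sqrt L\,2^{d/8}\,\mathbf 1\{r\in I\}\big)_{0\le d\le D,\ I\in\mathcal I_d}.$$

4. **Gradient runs.** On each block, start from $g_0=0$ and $\beta_0=0$. With $b_i=\beta_i^\top\phi$, compute for $i=1,\dots,m$
$$
\begin{aligned}
g_i&=g_{i-1}+\eta\,O_i\big(R_i-b_{i-1}(S_i')\big)\psi(R_i),\\
\beta_i&=\beta_{i-1}+\eta\,O_i\big(g_{i-1}^\top\psi(R_i)\big)\phi(S_i'),
\end{aligned}
\qquad \eta=\frac1{m\epsilon}. \tag{3}
$$

5. **Imputation and comparison.** For each pair, let $z_i=(g_i,\beta_i)$ and $z_i'$ be the iterates of its two runs. Using the first run for imputation, compute
$$\tilde r=\frac1m\sum_{i=1}^m\big[O_iR_i+(1-O_i)b_{i-1}(S_i')\big],\qquad \widetilde W=1+\langle z_m,z_m'\rangle+\frac1m\sum_{i=0}^{m-1}\langle z_i,z_i'\rangle .$$

6. **Output.** Let $\hat r$ be the median of the values $\tilde r$, clipped to $[-1,1]$. Let $\widehat W$ be the median of the values $\widetilde W$. Return $\hat r$ and the radius $\hat c=\min\big\{2,\ C_1\Gamma\epsilon\,\max\{\widehat W,1\}^{1/2}\big\}$.

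The running time is $O(S+N\log N)$. If the shadow variable is weak, the mean iterate drifts far from the origin. The statistic $\widehat W$ detects this drift and widens the interval.

We insert these intervals into optimistic value iteration (Azar et al., 2017), with the monotone bonus of Zhang, Ji and Du (2021).

**Algorithm 2 (Optimistic value iteration with MNAR rewards).**

Set $\ell=\lceil3\log(3TSAn)\rceil$. In each episode, do the following.

1. For each cell $x$ with $N_x\ge1$ past visits, compute the empirical next-state law $\hat p_x$. Apply Algorithm 1 to its records, and set $r_x^+=\min\{1,(1+\hat r_x+\hat c_x)/2\}$.
2. Set $V_{T+1}=0$. For $t=T,\dots,1$ and $x=(t,s,a)$, set $Q_t(s,a)=T$ if $N_x=0$, and otherwise
$$Q_t(s,a)=\min\left\{T,\ r_x^++\hat p_xV_{t+1}+\max\Big\{3\sqrt{\mathrm{Var}_{\hat p_x}(V_{t+1})\,\ell/N_x},\ 9T\ell/N_x\Big\}\right\}.$$
Put $V_t(s)=\max_aQ_t(s,a)$.
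3. Play the greedy policy for $Q$.

## 5. Theoretical results

Assumptions 2.1–2.3 are in force throughout this section.

### 5.1 Reward estimation error bound

**Theorem 5.1 (Adaptive confidence interval).** Apply Algorithm 1 to $N\ge1$ independent records from cell $x$. With probability at least $1-(S+N+2)\exp(-\ell)$,
$$|\hat r-\bar r_x|\le\hat c\le C\Gamma\big(\omega_x(\epsilon_N)+\epsilon_N\big).$$
On the same event, $\hat c\le C\Gamma\omega(\epsilon_N)$ for every envelope $\omega\ge\omega_x$.

See Appendix C for the proof. Coverage requires no relevance, completeness or identification. If $\Lambda=0$ and a bridge bounded by $B$ exists, the radius has leading order $\Gamma B(SL)^{1/4}\sqrt{\ell/N}$. The bandit regret bound of Mahrooghi et al. (2024) grows linearly in the number of values of the shadow variable, whereas this radius grows with its fourth root.

### 5.2 Regret bounds

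Define
$$\epsilon^*=\sqrt{S^{3/2}L^{1/2}A/n}+\Lambda,\qquad \mathcal R_n(\omega)=\sqrt{T^3SAn}+Tn\,\omega(\epsilon^*).$$

**Theorem 5.2 (Regret upper bound).** For every envelope $\omega$ and every MDP in $\mathfrak M(\omega)$, Algorithm 2 satisfies
$$\mathrm{Reg}_n\le C\ell^2\Big[\sqrt{T^3SAn}+\Gamma\,Tn\,\omega\big(\epsilon^*+S^2LA/n\big)+T^3S^2A\Big].$$

**Theorem 5.3 (Regret lower bound).** Let $\Gamma\ge3$, $S\ge24$, $A\ge2$ and $n\ge50\,TSA$. For every envelope $\omega$ and every learner, even one that knows $\omega$, some MDP in $\mathfrak M(\omega)$ has
$$\mathrm{Reg}_n\ge c\,\mathcal R_n(\omega)/\log^2S.$$
If $L=1$, the logarithm can be dropped and every $w_x$ can be taken monotone. If $\omega(\epsilon)=\min\{B\epsilon,1\}$, every cell can be taken to have a bridge bounded by $B$.

The proofs are in Appendices D and E. For $n\ge T^3S^3L^2A$, we have $S^2LA/n\le\epsilon^*$ and $T^3S^2A\le\sqrt{T^3SAn}$. This gives the main result.

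**Corollary 5.4 (Minimax regret).** Let $\Gamma\ge3$, $S\ge24$, $A\ge2$ and $n\ge T^3S^3L^2A$. For every envelope $\omega$,
$$\frac{c}{\log^2S}\,\mathcal R_n(\omega)\ \le\ \inf_{\text{learners}}\ \sup_{\mathfrak M(\omega)}\mathrm{Reg}_n\ \le\ C\Gamma\log^2(TSAn)\,\mathcal R_n(\omega).$$
Algorithm 2 attains the upper bound for all $\omega$ simultaneously.

For bridges bounded by $B$, the second term of $\mathcal R_n(\omega)$ is the smaller of $Tn$ and
$$BT\sqrt{S^{3/2}L^{1/2}An}+B\Lambda Tn.$$
Even when $B=L=1$ and $\Lambda=0$, this exceeds the classical term once $S>T^2$. For $\omega(\epsilon)=\min\{\epsilon^\alpha,1\}$ and $\Lambda=0$, the minimax regret grows as $n^{1-\alpha/2}$, so every exponent between $1/2$ and $1$ occurs.

Letting $L\to\infty$ in Theorem 5.3 gives linear regret even with bounded bridges and exact exclusion. Hence Assumption 2.3 cannot simply be dropped.

### 5.3 Policy value estimation error bound

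We return to the problem of Wei et al. (2026), the evaluation of a missingness-aware policy $\pi_t(a\mid S_t,O_{t-1})$ with $O_0=0$. Suppose that $\rho_1$ is known and that each cell has $2N$ independent records. A log of trajectories that visits every cell at least $2N$ times with high probability reduces to this design by keeping the first $2N$ visits.

Compute $\hat r_x$ from $N$ of the records, with $\ell=\lceil3\log(3TSAN)\rceil$. Let $\hat P_x$ be the empirical law of $(S',O)$ in the other $N$. Starting from $\widehat V_{T+1}=0$, set
$$\widehat V_t(s,o)=\sum_a\pi_t(a\mid s,o)\big[\hat r_{(t,s,a)}+\hat P_{(t,s,a)}\widehat V_{t+1}\big],\qquad \widehat V(\pi)=\rho_1\widehat V_1(\cdot,0).$$

**Theorem 5.5 (Minimax policy evaluation).** Fix $\pi$ and an envelope $\omega$.

(i) If $N\ge4T$, every MDP in $\mathfrak M(\omega)$ satisfies $\mathbb E|\widehat V(\pi)-V(\pi)|\le C\Gamma\,T\,\omega(\epsilon_N)$.

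(ii) Let $\Gamma\ge3$ and $S\ge4(2+\lceil\log(TSA)\rceil)$. Every estimator has, at some MDP in $\mathfrak M(\omega)$, mean absolute error at least
$$c\,T\,\omega\big((SL)^{1/4}N^{-1/2}+\Lambda\big)\big/\log^2(TSA).$$

See Appendix F for the proof. For fixed $\Gamma$, the bounds match up to logarithms once $N\ge(SL)^{3/2}$. With observed rewards, the proof of (i) gives $CT/\sqrt N$. Wei et al. (2026) attribute part of the factor $T^2$ in their bound to the MNAR correction. In the finite-state model, that correction costs no additional power of the horizon.

## 6. Conclusion and Discussion

We determined the minimax regret and the minimax evaluation error for finite MDPs with MNAR rewards. Both are governed by the identification profile at the scale $(SL)^{1/4}/\sqrt N+\Lambda$, where $N$ is the number of records per cell. The learner need not know the profile. The lower bounds allow full use of every trajectory. The longer future windows discussed by Wei et al. (2026) therefore cannot improve these rates in the Markov model.

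Several limitations remain. Our bounds do not match in $\Gamma$, in logarithmic factors, or for small $n$. The algorithm must know $\Gamma$, $L$ and $\Lambda$. When the mean reward is not identified, the interval is valid but need not converge to the sharp identified set. We have not optimized constants or run experiments. The regret under function approximation remains open.

## A. Related Work

**Missing data in sequential decisions.** The closest works are Wei et al. (2026), whose model we use, and Mahrooghi et al. (2024). The latter show that under missingness at random, the regret bound need not depend on the number of values of the auxiliary variable. Our results show that such dependence is unavoidable under MNAR. Chen et al. (2023) and Wendland et al. (2026) treat missing states. Díaz (2026) studies longitudinal effects under self-censoring.

**Shadow variables.** Identification was developed by D'Haultfœuille (2010), Miao and Tchetgen Tchetgen (2016) and Li et al. (2023). Bennett et al. (2023) obtain asymptotic inference under source conditions. Graham and Rotnitzky (2026) show that pointwise inference in such problems need not be locally uniform. Chen et al. (2026) derive sharp bounds without completeness, and Bücker (2026) studies vanishing relevance with a parametric propensity.

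**Square-root dependence on dimension.** The quantity $\sqrt{SL}/\epsilon^2$ also appears in independence testing, and our state features adapt the flattening idea of Diakonikolas and Kane (2016). Related square-root thresholds occur with many weak instruments (Mikusheva and Sun, 2022) and in estimating learnability (Kong and Valiant, 2018). These literatures also use products of independent estimates to remove the bias of squared norms. Stochastic primal–dual methods for conditional moment problems appear in Dai et al. (2017).

**Lower bounds.** Our construction uses paired perturbations, as in Paninski (2008). Its analysis uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

## B. Proof of Proposition 3.3

Drop the index $x$. Since $\mathbb E[O/e\mid R,S']=1$, every $b$ satisfies
$$\bar r=\mathbb E\big[b(S')+O(R-b(S'))/e\big]. \tag{4}$$
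The difference in (i) therefore equals
$$-\mathbb E\big[O(w-1)(R-\mathcal Tb)\big]-\mathbb E\big[O(1/e-w)(R-b(S'))\big],$$
and (i) follows.

For (ii), the range of $\mathcal T$ is finite-dimensional and hence closed. So $\omega_x(0)=0$ exactly when a bridge exists. Being a bridge depends only on the law of a record, so a bridge identifies $\bar r$ by (i).

Suppose that no bridge exists. On step functions $u$, the functional $\mathbb E[Ou(R)R]$ is then not a linear combination of the $S$ functionals $\mathbb E[Ou(R)\mathbf 1\{S'=s'\}]$. Hence some step function $u$ annihilates these $S$ functionals but not the first.

For small $\delta>0$, give $(R,S')$ the law $(w+\delta u)(r)\,P(dr,ds',O=1)$ and use the propensity $1/(w+\delta u)$. This model satisfies the assumptions and has the same law of records. Its mean reward is $\bar r+\delta\,\mathbb E[Ou(R)R]\ne\bar r$. ∎

## C. Proof of Theorem 5.1

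Drop the index $x$. The case $\epsilon\ge1$ is immediate, so assume $\epsilon<1$. Take $C_0\ge8$. Then $N>8SL\ell$, $m\ge N/(16\ell)$ and $G>N/(8\ell)$. Put
$$\kappa=m\eta^2\sqrt{SL}=\frac{\sqrt{SL}}{m\epsilon^2}\le\frac{16}{C_0^2}\le1. \tag{5}$$
Until $C_0$ is fixed in Section C.4, the constants $C$ do not depend on it.

### C.1 The features

Let $q(I)=P(O=1,R\in I)$. After tie-breaking, $q$ has no atoms. We claim that, with probability at least $1-(S+N)\exp(-\ell)$,
$$p\le2\tilde p,\qquad q(I)\le\frac{8}{L2^d}\quad\text{for all }d\le D,\ I\in\mathcal I_d. \tag{6}$$

The first inequality is automatic at states with $p(s')\le2/S$. At any other state, Lemma G.1 bounds its failure probability by $\exp(-N/(8S))\le\exp(-\ell)$.

For the second, cut the reward range into consecutive fixed intervals of $q$-mass $4/G$, leaving a remainder of smaller mass. By Lemma G.1, each full interval contains more than $2N_0/G\ge\lceil N_0/G\rceil$ observed pilot rewards, except with probability $\exp(-N_0/(2G))\le\exp(-\ell)$. If this holds for all of them, no member of $\mathcal I_D$ contains a full interval. Each member then has mass at most $8/G$, and merging gives (6).

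From now on, condition on a pilot sample satisfying (6). Write $\phi=\phi(S')$ and $\psi=\psi(R)$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma C.1.**

(a) For all vectors $v$, $\ \mathbb E(v^\top\phi)^2\le2\|v\|^2$ and $\mathbb E[O(v^\top\psi)^2]\le C\|v\|^2$.

(b) For all matrices $F$, $\ \mathbb E(\phi^\top F\phi)^2\le2S\|F\|_F^2$ and $\mathbb E[O(\psi^\top F\psi)^2]\le CL\|F\|_F^2$.

(c) There is a vector $u$ with $\|u\|\le C\Gamma$, $\ 0\le u^\top\psi\le\Gamma$, and $\mathbb E[O|w(R)-1-u^\top\psi|]\le8\Gamma L/G$.

*Proof.* The claims about $\phi$ follow from $p/\tilde p\le2$ and $p/\tilde p^{\,2}\le2S$.

By (6), the part of $v^\top\psi$ from level $d$ has $L^2(q)$ norm at most $\sqrt8\,2^{-3d/8}\|v\|$. Summing over $d$ proves (a).

The part of $\psi^\top F\psi$ from levels $(d,d')$ equals $L2^{(d+d')/8}F_{I,I'}$ on $I\cap I'$, where $I\in\mathcal I_d$ and $I'\in\mathcal I_{d'}$. By (6), $q(I\cap I')\le8L^{-1}2^{-(d+d')/2}$. This part therefore has $L^2(q)$ norm at most $\sqrt{8L}\,2^{-(d+d')/8}\|F\|_F$. Summing over $d,d'$ proves (b).

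For (c), choose a point $r_I$ in each nonempty interval at each level. Put $c_I=w(r_I)-1$ at level $0$. At deeper levels put $c_I=w(r_I)-w(r_{I^+})$, where $I^+$ is the parent of $I$. Put $c_I=0$ for empty intervals, and set $u_I=c_I/(\sqrt L\,2^{d/8})$.

By telescoping, $u^\top\psi=w(r_I)-1$ on each $I\in\mathcal I_D$. The oscillations of $w$ over the intervals of a partition sum to at most $\Gamma L$. With (6), this gives the approximation bound. It also gives $\sum_{I\in\mathcal I_d}|c_I|\le2\Gamma L$ for $d\ge1$, and the same bound is clear for $d=0$. Since $|c_I|\le\Gamma$, we obtain $\|u\|^2\le2\Gamma^2\sum_d2^{-d/4}$. ∎

### C.2 Mean and covariance of the iterates

For one run, let $\bar z_i=\mathbb Ez_i$, $\Sigma_i=\mathrm{Cov}(z_i)$ and $X_i=\mathbb Ez_iz_i^\top$. Thus $\|X_i\|_F\le\|\bar z_i\|^2+\|\Sigma_i\|_F$. Define
$$W=1+\|\bar z_m\|^2+\frac1m\sum_{i=0}^{m-1}\|\bar z_i\|^2 .$$

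**Lemma C.2.**

(a) $\epsilon\sqrt W\le C(\omega_x(\epsilon)+\epsilon)$.

(b) $\|\Sigma_i\|_F\le C\kappa W$ for all $i\le m$.

*Proof.* Put $M=\mathbb E[O\phi\psi^\top]$ and $y=\mathbb E[OR\psi]$. Let $\mathcal F_i$ be generated by the first $i$ draws of the run. By (3),
$$\mathbb E[z_i\mid\mathcal F_{i-1}]=Uz_{i-1}+\eta\,(y,0),\qquad U=I+\eta\begin{pmatrix}0&-M^\top\\ M&0\end{pmatrix}.$$
Lemma C.1(a) gives $\|M\|_{\rm op}\le C$. Since $U-I$ is skew-symmetric,
$$\|U\|_{\rm op}^2=1+\eta^2\|M\|_{\rm op}^2\le1+C\kappa/m. \tag{7}$$

(a) Any $b$ can be written as $\beta^\top\phi$ with $\|\beta\|^2=\sum_{s'}\tilde p(s')b(s')^2\le2\|b\|_\infty^2$. By Lemma C.1(a),
$$\|y-M^\top\beta\|=\|\mathbb E[O(R-\mathcal Tb)\psi]\|\le C\Delta(b).$$
With $z^\circ=(0,\beta)$, we have
$$\bar z_i-z^\circ=U(\bar z_{i-1}-z^\circ)+\eta\,(y-M^\top\beta,0).$$
By (7) and $m\eta=1/\epsilon$, it follows that $\|\bar z_i\|\le C(\|b\|_\infty+\Delta(b)/\epsilon)$ for $i\le m$. Take the infimum over $b$.

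(b) Write $z_i-z_{i-1}=\eta\xi$ with $\xi=(\xi_g,\xi_\beta)$. By the law of total covariance,
$$0\preceq\Sigma_i-U\Sigma_{i-1}U^\top\preceq\eta^2\,\mathbb E\xi\xi^\top\preceq2\eta^2\,\mathrm{diag}\big(\mathbb E\xi_g\xi_g^\top,\ \mathbb E\xi_\beta\xi_\beta^\top\big).$$
Let $X_g,X_\beta$ be the diagonal blocks of $X_{i-1}$. The $i$th draw is independent of $z_{i-1}$. Hence, for $\|F\|_F=1$, Cauchy–Schwarz and Lemma C.1(b) give
$$
\begin{aligned}
\mathbb E[\xi_\beta^\top F\xi_\beta]&=\mathbb E\big[O(\psi^\top X_g\psi)(\phi^\top F\phi)\big]\le C\sqrt{SL}\,\|X_{i-1}\|_F,\\
\mathbb E[\xi_g^\top F\xi_g]&\le2\,\mathbb E\big[O(1+\phi^\top X_\beta\phi)\,|\psi^\top F\psi|\big]\le C\sqrt{SL}\,(1+\|X_{i-1}\|_F).
\end{aligned}
$$
Taking suprema over $F$ bounds the Frobenius norms of the two blocks. The Frobenius norm is monotone on positive semidefinite matrices, so (5) and (7) yield
$$\|\Sigma_i\|_F\le\Big(1+\frac{C\kappa}m\Big)\|\Sigma_{i-1}\|_F+\frac{C\kappa}m\big(1+\|\bar z_{i-1}\|^2\big).$$
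Iterating from $\Sigma_0=0$ proves (b). ∎

In particular,
$$\|X_m\|_F+\frac1m\sum_{i=0}^{m-1}\|X_i\|_F\le CW. \tag{8}$$

### C.3 The error of one run

**Lemma C.3.** $\mathbb E(\tilde r-\bar r)^2\le C_2\Gamma^2\epsilon^2W$ for a universal constant $C_2$.

*Proof.* With $u$ from Lemma C.1(c), put
$$Y_i=b_{i-1}(S_i')+O_i\big(1+u^\top\psi(R_i)\big)\big(R_i-b_{i-1}(S_i')\big).$$
Summing the critic updates in (3) gives the exact identity $\tilde r=m^{-1}\sum_iY_i-\epsilon\,u^\top g_m$.

Let $h=1/e-1-u^\top\psi$ and $v=\mathbb E[Oh\phi]$. By (4),
$$\mathbb E[Y_i\mid\mathcal F_{i-1}]=\bar r-\mathbb E[OhR]+v^\top\beta_{i-1}.$$
Therefore
$$\tilde r-\bar r=\underbrace{\frac1m\sum_i\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)}_{(I)}+\underbrace{\frac1m\sum_iv^\top\beta_{i-1}-\mathbb E[OhR]}_{(II)}-\underbrace{\epsilon\,u^\top g_m}_{(III)}.$$

*Bound of (I).* Lemma C.1(b) gives $\mathbb E\,b_{i-1}(S_i')^2\le\sqrt{2S}\,\|X_{i-1}\|_F$. Hence $\mathbb EY_i^2\le C\Gamma^2\sqrt S\,(1+\|X_{i-1}\|_F)$. Orthogonality of martingale differences, (8) and (5) give
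$$\mathbb E(I)^2\le C\Gamma^2\sqrt S\,W/m\le C\Gamma^2\epsilon^2W.$$

*Bound of (II).* We have $|h|\le\Lambda+|w-1-u^\top\psi|$ and $\|\phi\|\le\sqrt S$. By Lemma C.1(a) and (c),
$$|\mathbb E[OhR]|+\|v\|\le C\big(\Lambda+\Gamma L\sqrt S/G\big)\le C\Gamma\epsilon.$$
Since $\mathbb E(v^\top\beta_{i-1})^2\le\|v\|^2\|X_{i-1}\|_F$, Jensen's inequality and (8) give $\mathbb E(II)^2\le C\Gamma^2\epsilon^2W$.

*Bound of (III).* By (8), $\mathbb E(III)^2\le\epsilon^2\|u\|^2\|X_m\|_F\le C\Gamma^2\epsilon^2W$. ∎

### C.4 Combining the bounds

The two runs of a pair are independent and identically distributed. Hence $\mathbb E\widetilde W=W$, and Lemma C.2(b) gives
$$\mathrm{Var}\langle z_i,z_i'\rangle=2\bar z_i^\top\Sigma_i\bar z_i+\|\Sigma_i\|_F^2\le C\kappa W\|\bar z_i\|^2+C\kappa^2W^2.$$
By Minkowski's inequality, the standard deviation of $\widetilde W$ is at most $C\sqrt\kappa\,W$. Using (5), fix $C_0$ so large that this is at most $W/8$.

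By Markov's inequality, each of the statements
$$|\widetilde W-W|\le W/2,\qquad|\tilde r-\bar r|\le4\Gamma\epsilon\sqrt{C_2W}$$
fails with probability at most $1/16$. Each fails for the median of $2\ell$ independent copies with probability at most $\binom{2\ell}{\ell}16^{-\ell}\le\exp(-\ell)$.

Set $C_1=4\sqrt{2C_2}$. When both statements hold for the medians,
$$|\hat r-\bar r|\le\hat c\le C\Gamma\epsilon\sqrt W.$$
Lemma C.2(a) and $\omega_x(C_0\epsilon_N)\le C_0\,\omega_x(\epsilon_N)$ prove the first claim of the theorem. The second follows from $\hat c\le2$ and $\omega(\epsilon_N)\ge\min\{\epsilon_N,1\}$. ∎

## D. Proof of Theorem 5.2

The treatment of transitions follows Azar et al. (2017) and Zhang et al. (2021). We include it because our optimistic rewards change between episodes. In this appendix, values refer to the rescaled rewards $r_x=(1+\bar r_x)/2\in[0,1]$. This halves the regret.

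### D.1 The good event and optimism

Draw in advance an i.i.d. stack of records for each cell, and let the $i$th visit reveal the $i$th record. Let $\mathcal E$ be the event that, for all cells $x=(t,s,a)$ and all $1\le N\le n$, the first $N$ records satisfy the conclusion of Theorem 5.1 and
$$|(\hat p_x-p_x)V^*_{t+1}|\le\sqrt{2\,\mathrm{Var}_{\hat p_x}(V_{t+1}^*)\,\ell/N}+3T\ell/N, \tag{9}$$
$$|\hat p_x(s')-p_x(s')|\le\sqrt{2p_x(s')\ell/N}+\ell/N\quad\text{for all }s'. \tag{10}$$
By Lemmas G.1 and G.2, $P(\mathcal E^c)\le9TS^2An^2\exp(-\ell)\le1/(Tn)$. So $\mathcal E^c$ contributes at most $1$ to the regret. On $\mathcal E$,
$$0\le r_x^+-r_x\le C\Gamma\omega(\epsilon_{N_x}).$$

The map
$$f\mapsto\hat pf+\max\big\{3\sqrt{\mathrm{Var}_{\hat p}(f)\,\ell/N},\ 9T\ell/N\big\}$$
is nondecreasing in each coordinate on $[0,T]^S$. Indeed, it is Lipschitz, and it is clearly nondecreasing where the second entry of the maximum is larger. Elsewhere $\sqrt{\mathrm{Var}_{\hat p}(f)}\ge3T\sqrt{\ell/N}$, and the partial derivative in $f(s')$ is
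$$\hat p(s')\left[1+3\sqrt{\ell/N}\;\frac{f(s')-\hat pf}{\sqrt{\mathrm{Var}_{\hat p}(f)}}\right]\ge0.$$
At $f=V^*_{t+1}$, the maximum is at least the right side of (9). Backward induction therefore gives $V_t\ge V_t^*$ on $\mathcal E$.

### D.2 Error decomposition

Fix an episode with greedy policy $\pi$, and put $\delta_t=V_t-V_t^\pi$. On $\mathcal E$, we have $0\le V_t^\pi\le V_t^*\le V_t\le T$. Let $x=(t,s,\pi_t(s))$, suppose that $N=N_x\ge1$, and drop the index $x$ from $p$ and $\hat p$.

By (10), $\hat p\le2p+2\ell/N$ and $|\hat p-p|\le p/(2T)+2T\ell/N$. Thus every $f:\mathcal S\to[0,T]$ satisfies
$$\mathrm{Var}_{\hat p}(f)\le2\,\mathrm{Var}_p(f)+\frac{2T^2S\ell}N,\qquad(\hat p-p)f\le\frac{pf}{2T}+\frac{2T^2S\ell}N. \tag{11}$$

For $f\in\{V_{t+1},V^*_{t+1}\}$, we have $\mathrm{Var}_p(f)\le2\,\mathrm{Var}_p(V^\pi_{t+1})+2T\,p\delta_{t+1}$. By (11) and the AM–GM inequality, the bonus and the right side of (9) sum to at most
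$$C\sqrt{\mathrm{Var}_p(V_{t+1}^\pi)\,\ell/N}+\frac{p\delta_{t+1}}{2T}+\frac{CT^2S\ell}N.$$

Now write
$$\hat pV_{t+1}-pV^\pi_{t+1}=p\delta_{t+1}+(\hat p-p)V^*_{t+1}+(\hat p-p)(V_{t+1}-V^*_{t+1}),$$
and apply (11) to the last term. With $N^+=\max\{N_x,1\}$, we obtain
$$\delta_t(s)\le\Big(1+\frac1T\Big)p\delta_{t+1}+C\left[\Gamma\omega(\epsilon_{N^+})+\sqrt{\frac{\mathrm{Var}_p(V^\pi_{t+1})\,\ell}{N^+}}+\frac{T^2S\ell}{N^+}\right]. \tag{12}$$
This also holds when $N_x=0$, because $\delta_t\le T$.

### D.3 Summing over episodes

Unroll (12), using $(1+1/T)^T\le3$. The bracket is nonnegative and is determined by the cell and the history before the episode. The regret is therefore at most $1$ plus $C$ times the expected sum of the bracket over all $Tn$ visits.

A cell is visited at most once per episode. Hence, summing over visits,
$$\sum\frac1{N^+}\le C\,TSA\,\ell,\qquad\sum\frac1{\sqrt{N^+}}\le3T\sqrt{SAn}.$$
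The third term of the bracket therefore sums to at most $CT^3S^2A\ell^2$.

By the law of total variance, the variances in the second term have expected sum at most $T^2$ per episode. By Cauchy–Schwarz, this term contributes at most $C\ell\sqrt{T^3SAn}$.

Finally, the average of $\epsilon_{N^+}$ over all visits is at most $C\ell^2(\epsilon^*+S^2LA/n)$. By concavity, the first term contributes at most $C\ell^2\,\Gamma Tn\,\omega(\epsilon^*+S^2LA/n)$. ∎

## E. Proof of Theorem 5.3

### E.1 A family of hard cells

Fix an integer $J\ge1$ with $S\ge4J$, and a number $\theta\in(0,1/2]$. Let $K=\lfloor S/(4J)\rfloor\ge S/(8J)$. Arrange vertices in consecutive layers
$$\{*\},\ \mathcal V_1,\ \mathcal Y_1,\ \mathcal V_2,\ \dots,\ \mathcal Y_{J-1},\ \mathcal V_J,\ \mathcal Y_J=\{y^\circ\},$$
with $|\mathcal V_j|=K$ for all $j$ and $|\mathcal Y_j|=L$ for $j<J$. Each vertex carries a sign $\sigma\in\{\pm1\}$. We set $\sigma_{y^\circ}=1$, treat $\sigma_*$ as the parameter, and draw the other signs independently and uniformly.

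Define a law $Q$ in three steps.

1. Choose one of the $2J-1$ pairs of consecutive layers not involving $*$, uniformly. Choose $v$ uniformly in its $\mathcal V$-layer and $y$ uniformly in its $\mathcal Y$-layer.
2. Draw $(\xi,\upsilon)\in\{\pm1\}^2$ with probability $(1+\theta\sigma_v\sigma_y\xi\upsilon)/4$.
3. Draw $\chi\in\{\pm1\}$ with conditional mean $\delta\,\iota(y,\upsilon)$. Here $\iota$ is a fixed injection into $[0,1]$, and $0<\delta<\theta/2$.

The next state is $(v,\xi,\chi)$, so $S_0=4JK\in[S/2,S]$ states are used. With $B_0=\omega(\theta)/(2\theta)$, define for $y\in\mathcal Y_j$
$$R=B_0\theta\,\upsilon\,\mathbf 1\{y=y^\circ\}+B_0\delta\,\iota(y,\upsilon),\qquad w=2+\frac{\sigma_*(-1)^{J-j}\sigma_y\upsilon}{2J}.$$
The law of the cell is given by $P(\cdot,O=1)=Q/2$ and $P(\cdot,O=0)=(w-1)Q/2$. Its total mass is one because $\upsilon$ is uniform given $y$ under $Q$.

*The assumptions hold.* Distinct labels $(y,\upsilon)$ have distinct rewards, so the propensity $1/w$ is a function of $R$. Also $w\in[3/2,5/2]$. There are at most $2JL$ labels, and $w$ varies by at most $1/J$. So $w$ extends to a step function of variation at most $2L$. For $J=1$ there are two labels, and the extension is monotone.

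*The profile is at most $\omega$.* For $v\in\mathcal V_j$, put
$$b(v,\xi,\chi)=B_0(-1)^{J-j}\sigma_v\xi+B_0\chi.$$
We have $\mathbb E_Q[\sigma_v\xi\mid v,y,\upsilon]=\theta\sigma_y\upsilon$. Given $y\in\mathcal Y_j$ with $j<J$, the layers $\mathcal V_j$ and $\mathcal V_{j+1}$ are equally likely, and their contributions cancel. Given $y=y^\circ$, only $\mathcal V_J$ occurs. Hence $b$ is a bridge, with $\|b\|_\infty\le\omega(\theta)/\theta$.

Moreover, $|R|\le\omega(\theta)\le1$. Using both this bridge and the zero function,
$$\omega_x(\epsilon)\le\omega(\theta)\min\{\epsilon/\theta,1\}\le\omega(\epsilon). \tag{13}$$

*Reduction to $\delta=0$.* The parameter $\delta$ serves only to make the rewards distinct. Let the learner see the label in place of each observed reward, which is equivalent information. For a fixed sample size, the laws of labelled records and the mean rewards are continuous at $\delta=0$. Risks therefore converge as $\delta\to0$, uniformly over learners and signs. It suffices to prove lower bounds at $\delta=0$ with labels revealed. There the mean reward is
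$$\tfrac12\,\mathbb E_Q[wR]=\sigma_*\gamma,\qquad\gamma=\frac{\omega(\theta)}{8J(2J-1)}. \tag{14}$$

### E.2 The sign of the mean is hidden

**Lemma E.1.** Suppose $N\theta^2\le\sqrt{SL}/100$. Let $\tau$ be the total variation distance between the laws of $N$ records under $\sigma_*=1$ and $\sigma_*=-1$, averaged over the other signs. Then $\tau\le2\sqrt S\,16^{1-J}$ if $J\ge2$, and $\tau\le1/8$ if $J=L=1$.

*Proof.* Let $\sigma_*$ be uniform. The indicator $O$, the revealed vertices and $\chi$ are independent of the signs. Given these, a record carries the following information.

- If $O=1$, then $\xi$ is uniform, and $\xi\upsilon$ is a noisy copy of $\sigma_v\sigma_y$ with correlation $\theta$.
- If $O=0$, then $\xi$ has probability $\frac12\mathbb E_Q[w-1\mid v,\xi]$. For $v\in\mathcal V_j$ with $j\ge2$, the contributions of the two neighboring layers cancel, so $\xi$ is uniform. For $v\in\mathcal V_1$, the variable $(-1)^{J-1}\xi$ is a noisy copy of $\sigma_*\sigma_v$ with correlation $\theta/(2J)$.

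Thus each informative record is a noisy copy of the product of signs along one edge.

We now apply the erasure comparison of Polyanskiy and Wu (2020). Replace one noisy copy by an observation that reveals the product exactly with probability $\theta^2$, and otherwise reveals nothing. By Lemma G.3, applied conditionally on all other observations, this cannot decrease the mutual information with $\sigma_*$. Replace all copies in turn, and call an edge *open* if its product is revealed.

If no open path joins $*$ to $y^\circ$, flipping all signs in the component of $*$ preserves the observations. In that case they are independent of $\sigma_*$. Let $\varrho$ be the probability that such a path exists. By Pinsker's inequality,
$$\tau^2\le2\,I(\sigma_*;\text{records})\le2\varrho\log2.$$

Put $\mu=N\theta^2/(2J-1)$. Since $S\le8JK$, we have $\mu\le\sqrt{KL}/32$.

Let $J\ge2$. If $*$ is joined to $y^\circ$, consider a shortest open path from $\mathcal V_1$ to $\mathcal V_J$. It avoids $*$ and $y^\circ$, and it has $2h$ edges for some $h\ge J-1$. There are at most $4^hK^{h+1}L^h$ candidate paths of this length. A record opens a specified edge of such a path with probability at most $\theta^2/((2J-1)KL)$, and distinct edges need distinct records. Hence
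$$\varrho\le\sum_{h\ge J-1}4^hK^{h+1}L^h\Big(\frac{\mu}{KL}\Big)^{2h}\le K\sum_{h\ge J-1}256^{-h}\le2S\cdot256^{1-J}.$$

If $J=L=1$, a connection needs a vertex $v$ with open edges to both $*$ and $y^\circ$. So $\varrho\le K(\mu/K)^2\le1/1024$. Both claims follow. ∎

### E.3 From testing to regret

Take $J=1$ if $L=1$, and $J=2+\lceil\log S\rceil$ otherwise. Since $S\ge24$, we have $S\ge4J$. Put
$$\epsilon'=(SL)^{1/4}\sqrt{SA/n},\qquad\theta=\min\{1/2,\ \epsilon'/10\}.$$
Then $\omega(\theta)\ge\omega(\epsilon')/10$, and Lemma E.1 gives $\tau\le1/8$ for all $N\le n/(SA)$.

Start uniformly on the $S_0$ states in use. For each $(t,s)$, choose one good action uniformly and independently. Give its cell $\sigma_*=1$ and the other cells $\sigma_*=-1$. Draw the remaining signs independently across cells. By (14), the regret is $2\gamma$ times the expected number of bad actions played.

Fix a stage $t$ and a state $s$ in use. In each episode, $(t,s)$ is visited with conditional probability at least $1/(4S_0)$, whatever the learner does. By Lemma G.1, it is visited at least $n_0=\lfloor n/(8S_0)\rfloor$ times with probability at least $7/8$.

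Let $M_a$ count the plays of $a$ during the first $n_0$ visits, or during all visits if there are fewer. Put $N=\lfloor3n_0/(2A)\rfloor\le n/(SA)$. Since $\sum_aM_a\le n_0$, at least $A/3$ actions have $M_a\le N$.

Let $\mathbb P_a$ be the mixture law given that $a$ is good at $(t,s)$. Let $\mathbb P_0$ be the mixture law in which all actions at $(t,s)$ are bad. The event $\{M_a\le N\}$ is determined by the first $N$ records of cell $(t,s,a)$ and by randomness outside that cell. The latter is independent of those records and has the same law under $\mathbb P_a$ and $\mathbb P_0$. Therefore
$$\frac1A\sum_a\mathbb P_a(M_a\le N)\ge\frac1A\sum_a\mathbb P_0(M_a\le N)-\frac18\ge\frac13-\frac18.$$

With probability at least $1/12$, the learner thus plays at least $n_0-N\ge n_0/4$ bad actions at $(t,s)$. Summing over $(t,s)$, the average regret is at least
$$c\,\gamma\,Tn\ge c'\,Tn\,\omega(\epsilon')/J^2. \tag{15}$$

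### E.4 Violation of the exclusion restriction

Let $\Lambda>0$ and $\theta=\min\{\Lambda,1/2\}$. Use next states $\xi=\pm1$ and rewards $R=\omega(\theta)\upsilon$ with $\upsilon=\pm1$. Put
$$Q(\xi,\upsilon)=\frac{1+\theta\xi\upsilon}4,\qquad\frac1e=2+\frac{\sigma_*(\upsilon-\theta\xi)}2.$$
Let $P(\cdot,O=1)=Q/2$ and $P(\cdot,O=0)=(1/e-1)Q/2$.

The assumptions hold with the monotone function $w=2+\sigma_*\upsilon/2$. The function $\omega(\theta)\xi/\theta$ is a bridge, so (13) holds. Since $\mathbb E_Q[1/e\mid\xi]=2$, the law of a record does not depend on $\sigma_*$. The mean reward is $\sigma_*\omega(\theta)(1-\theta^2)/4$.

With one uniformly chosen good action at each $(t,s)$, every play is bad with probability at least $1/2$. The average regret is therefore at least
$$c\,Tn\,\omega(\Lambda). \tag{16}$$

### E.5 The classical term

For $T\le3$, we have $\sqrt{T^3SAn}\le\sqrt3\,Tn\,\omega(\epsilon')$, so (15) covers this term. For $T\ge4$, we use a variant of the waiting construction of Domingues et al. (2021).

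Start uniformly in one of $S-2$ waiting states. At stages $t\le T/2$, the first action stays in place, and every other action moves randomly to a good or a bad absorbing state. After that, all states are absorbing. The reward is $1$ in the good state at stages $t>T/2$, and $0$ otherwise. All rewards are observed. Each cell has a constant bridge bounded by $1$, so the MDP lies in $\mathfrak M(\omega)$.

Each waiting state is a Bernoulli bandit with $\lfloor T/2\rfloor(A-1)\ge2$ arms and payoff scale at least $T/2$. Never leaving earns nothing and reveals nothing. With probability at least $1/2$, a given waiting state starts at least $\lfloor n/(2S)\rfloor$ episodes, independently of the learner. Apply Lemma G.4 with independent priors across waiting states. The average regret is at least
$$c\,S\,T\sqrt{TA\,n/S}=c\sqrt{T^3SAn}.$$

The worst-case regret is at least each of this bound, (15) and (16). Since $\omega(\epsilon^*)\le\omega(\epsilon')+\omega(\Lambda)$ for $\Lambda>0$, and $\epsilon^*=\epsilon'$ for $\Lambda=0$, the theorem follows. ∎

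## F. Proof of Theorem 5.5

**Part (i).** Let $V_t^\circ$ be the value functions of $\pi$ under the true law of $(S',O)$ and the rewards $\hat r_x$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$. The failure probability in Theorem 5.1 is at most $1/N\le\omega(\epsilon_N)$. Hence
$$\mathbb E\big|\rho_1V_1^\circ(\cdot,0)-V(\pi)\big|\le\sum_xd^\pi(x)\,\mathbb E|\hat r_x-\bar r_x|\le C\Gamma T\omega(\epsilon_N).$$

Now condition on the estimates $\hat r_x$. Fix a starting point $(t,s,o)$. Let $d(x)$ be the probability of visiting $x$ from it, and let $t(x)$ be the stage of $x$. Unrolling the two Bellman recursions gives
$$(\widehat V_t-V_t^\circ)(s,o)=\sum_xd(x)\,(\hat P_x-P_x)\widehat V_{t(x)+1}.$$
The terms are orthogonal, because cells have independent samples and $\widehat V_{t(x)+1}$ uses only later stages.

Let $H$ be the largest mean squared value of the left side over starting points. The law of total variance gives $\sum_xd(x)\mathrm{Var}_{P_x}(V^\circ_{t(x)+1})\le T^2$. Therefore
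$$H\le\frac2N\,(T^2+TH).$$
For $N\ge4T$, this gives $H\le4T^2/N$. Part (i) follows because $N^{-1/2}\le\omega(\epsilon_N)$.

**Part (ii).** Use the cells of Section E.1 with
$$J=2+\lceil\log(TSA)\rceil,\qquad\theta=\min\big\{1/2,\ (SL)^{1/4}/\sqrt{200N}\big\}.$$
Give all cells the same $\sigma_*$, and draw the other signs independently across cells. Every policy then has value $\sigma_*\gamma T$.

By Lemma E.1, applied with $2N$ records, the two mixture laws of the data are at total variation distance at most
$$TSA\cdot2\sqrt S\,16^{1-J}\le1/8.$$
Any estimator therefore has average absolute error at least $7\gamma T/8$. If $\Lambda>0$, the cells of Section E.4 give in the same way the lower bound $cT\omega(\Lambda)$. Formula (14) and subadditivity of $\omega$ complete the proof. ∎

## G. Auxiliary lemmas

**Lemma G.1 (Chernoff and Bernstein inequalities).** Let $\hat p$ be the mean of $N$ independent Bernoulli($p$) variables. Then $P(\hat p\le p/2)\le\exp(-Np/8)$. Also, $|\hat p-p|\le\sqrt{2p\ell/N}+\ell/N$ with probability at least $1-2\exp(-\ell)$.

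**Lemma G.2 (Audibert et al., 2009, Theorem 1).** Let $\hat p$ be the empirical law of $N$ independent draws from $p$, and let $f$ take values in $[0,T]$. With probability at least $1-3\exp(-\ell)$,
$$|(\hat p-p)f|\le\sqrt{2\,\mathrm{Var}_{\hat p}(f)\,\ell/N}+3T\ell/N.$$

**Lemma G.3 (Strong data processing; Ahlswede and Gács, 1976).** Let $X$ and $Z$ take values in $\{\pm1\}$, with $Z$ independent of $(U,X)$. Then $I(U;XZ)\le(\mathbb EZ)^2\,I(U;X)$.

**Lemma G.4 (Auer et al., 2002, Theorem 5.1 and its proof).** Let $2\le k\le n'$. There is $\vartheta\in(0,1/2)$ with the following property. If one uniformly chosen arm out of $k$ is Bernoulli($1/2+\vartheta$) and the others are Bernoulli($1/2$), then every bandit algorithm has expected regret at least $c\sqrt{kn'}$ over $n'$ rounds.
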